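# Repeated Policy Refinement with Reverse-Discounted Truncated Q

Claude

*Autonomous unpublished manuscript*

## Abstract

**T**runcated Q-driven **I**nstant **P**olicy **R**efinement (**TIPR**) refines a policy by predicting its next $H$ rewards and acting greedily on their sum. Its output is again a policy, so we ask what happens when it is repeated. If a best response ends an $n$-state game in $\tau$ moves on average, one expects $H\approx\tau\ln(1/\epsilon)$ to keep the loss below $\epsilon$. We prove that the worst-case requirement is $n$ times larger, with a sharp leading constant. At shorter horizons, there are large games in which TIPR with exact predictions converges to a bad policy from every start, even from a best response. Random stalling reduces the factor $n$ only to $\min\{\sqrt n,\tau\}$. To remove it, we propose **R**everse-**D**iscounted **R**efinement (**RDR**), which reweights the same $H$ predictions. We compute its worst-case loss exactly and prove that, for $H\ge2\tau$, no other weighting does better.

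## 1. Introduction

In offline opponent modeling, a *self-agent* learns from recorded games how to respond to its opponents. Jing et al. (2025) introduced TIPR to repair the policies learned from suboptimal records. Their **Truncated Q** has a separate head for each of the next $H$ rewards, and TIPR maximizes the sum of these heads whenever it anticipates a reward. Their theory concerns a single decision, and their experiments refine each policy once.

A natural next step is to refit the heads to the refined policy and refine again. With the full action value, this would be policy iteration. We ask: ***how long must the truncated horizon be for repeated TIPR to end near a Best Response (BR)?***

Suppose that a BR needs at most $\tau$ further moves on average wherever it goes, and put $\lambda=1-1/\tau$. It then leaves at most $\tau\lambda^H$ of its reward beyond the horizon. This suggests the answer

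$$H_\epsilon:=\frac{\ln(1/\epsilon)}{\ln(1/\lambda)}\approx\tau\ln(1/\epsilon).$$

However, the heads describe the current policy, which may become much slower than a BR. A flat sum charges nothing for postponing a reward to the last visible step. One move earlier, that reward is invisible, so a worse alternative becomes acceptable. These concessions can compound.

To prevent this, we propose RDR, whose penalty for delay is largest at the cutoff and decays geometrically toward the present. Our results are as follows.

| Weights on the heads | Worst-case horizon for loss $\epsilon$ |
|---|---|
| Flat | between $(n-2-o(1))H_\epsilon$ and $(n+o(1))H_\epsilon$ |
| Flat, with random stalls (fixed small $\epsilon$) | $\Theta(\tau\min\{\sqrt n,\tau\})$ |
| Best geometric weights ($n$ unrestricted, $\tau$ fixed) | $\Omega(1/\epsilon)$ |
| RDR ($n$ unrestricted) | $(1+o(1))H_\epsilon$ |

## 2. Preliminaries

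We fix the opponents' policy, so the self-agent faces a Markov decision process. It has $n$ nonterminal states, an initial state $o$, at most $A$ actions per state, and a substochastic kernel $P$ whose missing mass ends the game. Rewards are nonnegative, with means $r$. We write $V^\pi$ for the expected total reward and normalize so that $V^*\le1$. The *loss* of $\pi$ is $V^*(o)-V^\pi(o)$.

Policies are stationary and may randomize. The opponents' action is either averaged out or predicted correctly and included in the state. A discount in the objective can be absorbed into $P$. Our lower bounds use undiscounted games whose opponents have only one action.

For $\tau>1$, let $\mathcal G(n,\tau)$ contain the games with at most $n$ states in which some optimal policy $\pi^*$ has expected remaining duration at most $\tau$ at every state it can reach from $o$. Let $\mathcal G(\tau)=\bigcup_n\mathcal G(n,\tau)$.

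The *head* $q_h^\pi(s,a)$ is the expected reward $h$ steps after playing $a$ at $s$ and then following $\pi$. Heads are exact except in Prop. 3.4, and $H\ge2$ throughout. A *readout* is a real sequence $w$ with $w_0=1$ and $w_h=0$ for $h\ge H$. It defines

$$Q_w^\pi=\sum_h w_hq_h^\pi,\qquad V_w^\pi(s)=\sum_a\pi(a|s)Q_w^\pi(s,a).$$

TIPR uses the *flat* readout, with $w_h=1$ for $h<H$. Its Refinement Condition holds at $s$ with probability

$$g^\pi(s)=1-\prod_{a,\,h<H}\big(1-\Pr\nolimits^\pi[r_h\ne0\mid s,a]\big).$$

One round of refinement therefore replaces $\pi(\cdot|s)$ by a mixture: a greedy choice for $Q_w^\pi$ with probability $g^\pi(s)$, and $\pi(\cdot|s)$ otherwise.

We call $\pi$ ***stable*** if it plays only maximizers of $Q_w^\pi(s,\cdot)$ at every $s$. The heads are continuous in $\pi$, so stable policies exist by Kakutani's theorem. If repeated refinement converges, its limit is stable. This follows by continuity where $g^\pi(s)>0$, and elsewhere all heads vanish.

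A game is an ***$\epsilon$-trap*** for $w$ if it has exactly one stable policy, that policy has loss $\epsilon$, and repeated refinement converges to it from every initial policy.

Earlier work is discussed in Sec. A.

## 3. Methodology

RDR changes only the readout (Sec. 3.1). An averaged version handles inexact heads and does not require convergence (Sec. 3.2). Sec. 3.3 states the guarantees for TIPR and RDR.

### 3.1. Reverse-Discounted Readout

For $1<\theta<1/\lambda$, RDR uses

$$w_h=\frac{\theta^H-\theta^h}{\theta^H-1},\qquad 0\le h\le H.\tag{1}$$

When $\theta^H$ is large, $w_h\approx1-\theta^{-(H-h)}$. Early rewards keep almost their full weight, and the weight falls gradually near the cutoff. No network needs to be retrained to use this readout.

### 3.2. Averaged Refinement

We have no convergence guarantee for greedy refinement in general. We therefore also consider running exponential weights at each state, as in Even-Dar et al. (2009).

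> **Algorithm 1** Averaged RDR
>
> For $k=1,\dots,N$:
> 1. Set $\pi_k(a|s)\propto\exp\big(\sqrt{8\ln A/N}\,\sum_{j<k}\hat Q_j(s,a)\big)$.
> 2. Fit the heads of $\pi_k$, combine them by Eq. (1), and clip to $[0,1]$ to obtain $\hat Q_k$.
>
> At the start of each test episode, draw one $\pi_k$ uniformly.

### 3.3. The Rationale behind Reverse Discounting

Both readouts are governed by the function

$$B(x):=\inf_{1<\theta<1/\lambda}\frac{\lambda(\theta-1)}{(1-\lambda\theta)(\theta^x-1)}.\tag{2}$$

For $x\ge\tau$, it satisfies $B(x)\le e(x+1)\lambda^x/\tau$ (Sec. B.2). Our first theorem shows that the effective horizon of the flat readout is only $H/n$.

**Theorem 3.1.** *Consider the flat readout.*

*(a) In $\mathcal G(n,\tau)$, every stable policy has loss at most $B(H/n)$.*

*(b) For $n\ge3$, some game in $\mathcal G(n,\tau)$ has a stable policy with loss at least $\lambda^{\lceil H/(n-2)\rceil}$.*

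*(c) Fix $\tau$, an integer $K\ge1$, and $0<\epsilon<\lambda^K$. For every $H$, the class $\mathcal G(\tau)$ contains an $\epsilon$-trap with $H/K+O(H^{2/3})$ states and at most two actions per state.*

For example, take $\tau=10$ and $K=6$. In the games of part (c), a BR always wins and takes ten moves on average. Yet with a horizon of nearly six times the number of states, repeated TIPR turns it into a policy that loses half its games.

These games use precise timing, so noise might be expected to remove the effect. Call a game *$\alpha$-lazy* if $P(s|s,a)\ge\alpha$ for all $s,a$.

**Theorem 3.2.** *Consider the flat readout and $\alpha$-lazy games in $\mathcal G(n,\tau)$, where $0<\alpha\le1/2$.*

*(a) Every stable policy has loss at most $\epsilon$ if*
$$H\ge\frac{2\tau}{\alpha}\min\Big\{\sqrt n,\frac\tau\alpha\Big\}\ln(1+1/\epsilon).$$

*(b) There is an absolute constant $c>0$ such that one of these games is a $1/5$-trap whenever $\tau\le H\le c\,\tau\min\{\sqrt n,\tau\}$.*

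Reverse discounting restores the whole horizon.

**Theorem 3.3.** *Let $H\ge2\tau$. Then some $\theta$ attains the infimum defining $B(H)$.*

*(a) For RDR with this $\theta$, every stable policy in every game of $\mathcal G(\tau)$ has loss at most $B(H)$.*

*(b) For every readout and every $0<\epsilon<B(H)$, the class $\mathcal G(\tau)$ contains an $\epsilon$-trap.*

Thus $B(H)$ is the exact minimax loss, even if negative or nonmonotone weights are allowed. The value does not change if the designer may choose the initial policy or select among the stable policies.

**Proposition 3.4.** *Run Algo. 1 in a game of $\mathcal G(\tau)$ with $\theta=1+1/(2\tau)$. If $\|\hat Q_k-Q_w^{\pi_k}\|_\infty\le\xi$ for all $k$, its expected loss is at most*

$$\frac1{\theta^H-1}+4\tau\xi+\tau\sqrt{\frac{2\ln A}{N}}.$$

Sec. 4 proves the lower bounds, and Sec. B proves the upper bounds.

## 4. Worst-Case Games

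Sec. 4.1 introduces the building blocks. Sec. 4.2 uses them to answer five questions by exact calculation.

### 4.1. Game Setup

**Actions.** *Winning* ends the game with reward 1, and all other rewards are 0. We use three kinds of action.

- *Shoot* wins with probability $1/\tau$ and otherwise moves to a specified state.
- *Settle* ends the game, winning with probability $1-\epsilon$.
- A *detour* wins with probability 1, after a random delay spent in single-action states.

Put $c_h=1-w_h$. For a detour that wins at delay $h\ge0$ with probability $\mu_h$, define

$$y=\sum_h\mu_hc_h,\qquad y^+=\sum_h\mu_hc_{h+1}.$$

The detour has $1-Q_w=y$. Shooting toward a state that always takes this detour has $1-Q_w=\lambda y^+$.

**Hub game.** At $o$, the self-agent settles or shoots toward a hub. At the hub, it takes a detour or shoots toward the hub again. The policy that settles and detours has loss $\epsilon$. It is stable if

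$$y\le\lambda y^+\quad\text{and}\quad\epsilon\le\lambda y^+.\tag{3}$$

**Ladder game.** State $s_0$ can only shoot toward itself. Let $y_0^+=\sum_h(1-\lambda)\lambda^hc_{h+1}$. At rung $s_i$, for $1\le i\le J$, the self-agent shoots toward $s_{i-1}$ or takes a detour with parameters $(y_i,y_i^+)$. At $o$, it shoots toward $s_J$ or settles.

In both games, always shooting wins with probability 1 in expected time $\tau$.

**Lemma 4.1.** *Suppose the states with several actions can be ordered, and each given a designated action, so that this action is the unique maximizer of $Q_w^\pi$ whenever $\pi$ plays the designated actions at all earlier states. Suppose also that $g^\pi>0$ at these states for all $\pi$. Then the designated policy is the only stable one, and repeated refinement converges to it from every start.*

*Proof.* Uniqueness follows by induction along the order. For convergence, suppose the iterates converge to the designated actions at all states before $s$. By continuity and compactness, the designated action at $s$ is eventually the only greedy one. From then on, each round multiplies the probability of the other actions by at most $1-\min_\pi g^\pi(s)<1$. ∎

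Hence the ladder is an $\epsilon$-trap if

$$y_i<\lambda y_{i-1}^+\quad(1\le i\le J),\qquad \epsilon<\lambda y_J^+.\tag{4}$$

**Rings.** An $(m,\delta)$-ring is a directed cycle of $m$ single-action states. At one marked state, the move wins with probability $1-\delta$ and otherwise continues around the cycle.

A ring detour enters the ring with probability $q$ and otherwise wins at once. Counting the detour as move 1, we choose the entry point so that move $H$ is made at the marked state. For the flat readout,

$$y^+=q\delta^{k-1},\qquad y=\delta y^+,\qquad k=\lceil(H-1)/m\rceil.\tag{5}$$

Many rungs can share one ring, each with its own $q$.

### 4.2. Analysis

**Question 1.** *Can a bad policy be stable at a very long horizon?*

Use the hub game with an $(n-2,\lambda)$-ring and $q=1$. By Eq. (5), condition (3) holds with $\epsilon=\lambda^k\ge\lambda^{\lceil H/(n-2)\rceil}$. This proves Thm. 3.1(b). ∎

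**Question 2.** *Can TIPR avoid bad policies by starting from a BR?*

We amplify the tiny quantity $y_0^+=\lambda^{H-1}$ along a ladder, in two stages. Put $b=\lceil H^{1/3}\rceil$.

The first stage uses a $(b^2,\lambda^{b+2})$-ring. Here $k\le b$, so Eq. (5) realizes every $y^+\in[0,\lambda^{2b^2}]$. While $y_{i-1}^+<\lambda^{2b^2}$, add a rung with

$$y_i^+=\min\{\lambda^{-b}y_{i-1}^+,\ \lambda^{2b^2}\}.$$

Then $y_i\le\lambda^2y_{i-1}^+<\lambda y_{i-1}^+$. This stage adds at most $\lceil H/b\rceil\le b^2$ rungs.

The second stage uses a $(\lceil H/K\rceil,\delta)$-ring, where $\delta=\epsilon^{1/K}<\lambda$. Here $k\le K$, so Eq. (5) realizes every $y^+\in[0,\delta^{K-1}]$. While $y_{i-1}^+<\delta^{K-1}$, add a rung with

$$y_i^+=\min\{\sqrt{\lambda/\delta}\;y_{i-1}^+,\ \delta^{K-1}\}.$$

Then $y_i\le\sqrt{\lambda\delta}\,y_{i-1}^+<\lambda y_{i-1}^+$. This stage starts from at least $\lambda^{2b^2}$, so it adds $O(b^2)$ rungs.

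Finally, $\lambda y_J^+\ge\lambda\delta^{K-1}>\epsilon$. Condition (4) holds, and the game has $H/K+O(b^2)$ states. This proves Thm. 3.1(c). ∎

**Question 3.** *Do traps survive random stalling?*

Take $c=10^{-5}$. The range of $H$ in Thm. 3.2(b) then forces $\sqrt n,\tau\ge10^5$. Put

$$p=2/\tau,\quad D=\tau/16,\quad M=H-1-D,\quad k=\lfloor\min\{n,H\}/4\rfloor,\quad J=\lceil4H/\tau\rceil.$$

A *clock* is a path of $k$ single-action states, each left with probability $k/M\le1/2$ per move. Leaving the last state wins. The clock's duration $\zeta$ has mean $M$ and variance at most $M^2/k$. Since $H^2\le c\tau^2\min\{n,H\}$, Chebyshev's inequality gives

$$\Pr[|\zeta-M|\ge D]\le\frac{256H^2}{k\tau^2}\le2048c<\frac1{10}.$$

Add decision states $s_0,\dots,s_{J+1}=o$ and waiting states $t_0,\dots,t_{J+1}$.

- State $t_i$ wins with probability $p$. If $i\ge1$, it moves to $s_{i-1}$ with probability $p$. Otherwise it stalls.
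- Both actions at $s_i$ stall with probability $1/2$. When it does not stall, the first action moves to $t_i$.
- When it does not stall, the second action at $s_i$, $i\le J$, enters the clock with probability $q_i=2^{i-J}$ and otherwise wins. At $o$, it instead settles with $\epsilon=1/5$.

The game is $1/2$-lazy and has $k+2J+4\le n$ states. Always taking the first action wins with probability 1. By induction, its expected duration is at most $1/p+2$ from $t_i$ and at most $1/p+4\le\tau$ from $s_i$.

Designate the second actions. The stalling terms cancel when the two actions are compared. It therefore suffices to compare their probabilities of not winning within $H$ moves, given no initial stall. For the second action, this probability is at most $q_i/10$, or equals $1/5$ at $o$.

For the first action at $s_0$, it is $(1-p)^{H-1}\ge2^{-2pH}\ge q_0$. For $i\ge1$, suppose that $s_{i-1}$ plays its designated action. The win comes too late if the self-agent stays in $t_i$ for more than $2D$ moves, exits to $s_{i-1}$, enters the clock, and draws $\zeta>M-D$. This has probability at least

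$$\tfrac12\cdot\tfrac12\cdot q_{i-1}\cdot\tfrac9{10}=\tfrac9{40}q_{i-1},$$

which exceeds $q_i/10$ for $i\le J$ and exceeds $1/5$ at $o$.

Each designated action wins within $H$ moves with positive probability under every policy, so Lemma 4.1 applies. This proves Thm. 3.2(b). ∎

**Question 4.** *Can any readout beat RDR?*

For $t\in[0,1/\lambda]$, let $Z(t)=\sum_{h<H}t^h$ and $G(t)=(1-\lambda t)Z(t)$. For $0<t\le1$ and $H\ge2\tau$,

$$G'(t)=\frac1\tau\sum_{h=1}^{H-1}ht^{h-1}-\lambda Ht^{H-1}\ge Ht^{H-1}\Big(\frac{H-1}{2\tau}-\lambda\Big)>0.$$

Since $G(0)=1$ and $G(1/\lambda)=0$, the maximum of $G$ is attained in $(1,1/\lambda)$. Thus $B(H)=\lambda/\max G<1$, and the infimum in Eq. (2) is attained.

Fix a readout and $\epsilon<B(H)$. Consider the detour with $\mu_h=t^{H-1-h}/Z(t)$ for $h<H$, where $0^0=1$. It is realized by jumping to a random point of a deterministic path. Since $c_0=0$ and $c_H=1$, whatever the other weights are,

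$$y^+(t)=t\,y(t)+1/Z(t).\tag{6}$$

In particular, $y(t)<\lambda y^+(t)$ at $t=1/\lambda$. Let $t^*$ be the largest solution of $y(t)=\lambda y^+(t)$, or $0$ if there is none. In either case, Eq. (6) gives

$$\lambda y^+(t^*)=\lambda/G(t^*)\ge B(H).$$

Choose $t'\in(t^*,1/\lambda)$ with $\lambda y^+(t')>\epsilon$. On $[t',1/\lambda]$, the continuous function $\lambda y^+-y$ has a positive minimum. A sufficiently fine grid $1/\lambda=t_1>\dots>t_J=t'$ therefore satisfies $y(t_i)<\lambda y^+(t_{i-1})$ for $i\ge2$. Give rung $i$ the detour with parameter $t_i$.

It remains to check the first rung. We have

$$\lambda y_0^+=\sum_{h\ge0}(1-\lambda)\lambda^hc_h=(1-\lambda^H)\,y(1/\lambda)+\lambda^H.$$

If $y(1/\lambda)<1$, this exceeds $y(t_1)$, and condition (4) holds. Otherwise $\lambda y_0^+\ge1>\epsilon$, and the ladder with $J=0$ is already a trap. This proves Thm. 3.3(b). ∎

**Question 5.** *What about ordinary discounting, or a nonlinear rule?*

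Let $w_h=\gamma^h$ for $h<H$, with $\gamma\in[0,1]$, and use the hub game. If $\gamma^{H-1}\ge1/\tau$, a detour with delay exactly $H-1$ satisfies (3) with $\epsilon=\lambda$. Otherwise, a detour with delay 0 satisfies (3) with

$$\epsilon=\lambda(1-\gamma)>\lambda\big(1-\tau^{-1/(H-1)}\big).$$

For fixed $\tau$, no choice of $\gamma$ makes the worst-case loss decay faster than $1/H$.

Next, consider two initial actions that each begin a forced series of shots. One series continues until it wins, and the other is abandoned after $H$ shots. Their first $H$ heads coincide. Any rule that sees only these heads therefore loses at least $\lambda^H/2$ under one labeling of the two actions. Nonlinear rules can improve on RDR by at most a factor $O(H/\tau)$, which leaves the leading term $H_\epsilon$ unchanged.

## 5. Discussion

**Summary.** When TIPR is repeated, a horizon of $H$ provides the worst-case protection of a horizon of about $H/n$. Neither exact heads nor an optimal initial policy prevents this. Reverse discounting removes the dependence on $n$ and is exactly minimax among linear readouts for $H\ge2\tau$.

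**Limitations and future work.** These are worst-case results about repeated refinement, which needs fresh evaluations in each round. They do not contradict the one-round experiments of Jing et al. (2025), and we have not tested RDR empirically. The upper bounds assume nonnegative rewards. For terminal rewards $\pm1$, averaging the value and confidence heads gives win probabilities, to which the bounds apply. Thm. 3.2 is tight in $n$ and $\tau$, but its optimal dependence on $\alpha$ and $\epsilon$ remains open.

## A. Related Work

**Truncated Horizons.** Jiang et al. (2015) study a shortened planning horizon as a regularizer. De Asis et al. (2020) learn fixed-horizon values. Their control method bootstraps and gives each horizon its own greedy policy, whereas all heads here describe one policy. The usual truncation bound $\gamma^H/(1-\gamma)$ is vacuous without discounting. Hansson & Wahlberg (2026) bound the loss of rollout in shortest-path problems using an expected hitting time and the error $\|V-V^*\|_\infty$. In our setting, that error depends on the policy and is the quantity to be determined. Young & Sutton (2020) show that approximate policy iteration can reach a bad policy from every start because of function approximation. Our traps use exact heads.

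**Time Inconsistency.** Stable policies are equilibria in the sense of Strotz (1955), and their blindness past the cutoff recalls the horizon effect of Berliner (1973). Cao & Wang (2026) study the existence and computation of such equilibria. Kleinberg et al. (2016) give tight worst-case bounds for sophisticated present-biased agents on acyclic graphs. The compounding along our ladder resembles their reward-collection examples. Non-geometric weights have also been used in reinforcement learning (Fedus et al., 2019). To our knowledge, the $H/n$ law and the minimax weights (1) for episodic games are new.

**Hitting Times.** Norris et al. (2017) prove that an $n$-state chain first hits a given state at time $t$ with probability at most $n/t$. For reversible chains and $t\ge4n+4$, they obtain $\sqrt{2n}/t$. We borrow their idea of decomposing at every intermediate time. Our ring is the cycle that they credit to Kozma and Zeitouni, and our clock is their pure-birth chain. Applied directly, their general bound gives a loss of order $n\tau/H$. Lemmas B.2 and B.3 instead compare the reward at the cutoff with the remaining tail, which gives exponential decay and does not need reversibility.

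**No-Regret Learning.** The extension from equilibria to averaged play in Prop. 3.4 follows the principle of Roughgarden (2015).

## B. Detailed Theoretical Analysis

### B.1. Explanations of Notations

Here $0\le w_h\le1$ and $\kappa>0$. All functions refer to a fixed policy $\pi$.

| Notation | Description |
|---|---|
| $v_h=(P^\pi)^hr^\pi$ | Expected reward at delay $h$ |
| $y=V^*-\sum_hw_hv_h$ | Loss as measured by the readout |
| $y^+=V^*-\sum_hw_{h+1}v_h$ | The same loss as measured one move earlier |
| $u_h=\kappa+\sum_{j\ge h}v_j$ | Remaining reward, with floor $\kappa$ |
| $\Lambda=\ln(1+1/\kappa)$ | Upper bound on $\ln(u_0/u_H)$ |

We adjoin a terminal state, at which $u_h=\kappa$, and write $\bar P$ for the resulting stochastic matrix. Then $u_{h+1}=\bar Pu_h$ and $\kappa\le u_{h+1}\le u_h\le1+\kappa$.

### B.2. Proof of Thm. 3.1(a)

**Lemma B.1.** *Consider a game in $\mathcal G(\tau)$, and let $1<\theta<1/\lambda$. Suppose that $\pi_1,\dots,\pi_N$ each satisfy*

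$$y^++\kappa\le\theta(y+\kappa)\tag{7}$$

*at every state. Suppose also that $\frac1N\sum_k[Q_w^{\pi_k}(s,a)-V_w^{\pi_k}(s)]\le\eta$ for all $s,a$, where $\eta\ge0$. Then their average loss is at most*

$$\frac{\eta+\lambda(\theta-1)\kappa}{1-\lambda\theta}.$$

*Proof.* Replace $y$ and $y^+$ by their averages over $k$. These are nonnegative and satisfy Eq. (7), and the average loss is at most $y(o)$.

Restrict attention to the states that $\pi^*$ can reach from $o$. Let $r^*$, $P^*$, and $d\le\tau$ be its reward, kernel, and expected duration. Then $V^*=r^*+P^*V^*$ and $d=1+P^*d$. Since $Q_w^\pi=r+P\sum_hw_{h+1}v_h$, the second hypothesis, applied to the actions of $\pi^*$, gives

$$y\le\eta+P^*y^+.$$

Let $C=\max_sy^+(s)/d(s)$. Then $y\le\eta+C(d-1)$. At a maximizing state, Eq. (7) yields

$$Cd\le\theta\eta+\theta C(d-1)+(\theta-1)\kappa.$$

Since $d-\theta(d-1)\ge\tau(1-\lambda\theta)>0$, we obtain

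$$C\le\frac{\theta\eta+(\theta-1)\kappa}{\tau(1-\lambda\theta)}.$$

Substituting into $y(o)\le\eta+C(\tau-1)$ gives the claim. ∎

A stable policy is the case $N=1$, $\eta=0$. For the flat readout,

$$y+\kappa=(V^*-V^\pi)+u_H,\qquad y^++\kappa=(V^*-V^\pi)+u_{H-1}.$$

Hence Eq. (7) follows from $u_{H-1}\le\theta u_H$.

**Lemma B.2.** *Every policy satisfies $u_{H-1}\le e^{n\Lambda/H}u_H$.*

*Proof.* For each $h<H$, the matrix $\bar P^{H-1-h}$ maps $(u_h,u_{h+1})$ to $(u_{H-1},u_H)$. All ratios $u_h/u_{h+1}$ are at least 1, and the ratio at the terminal state equals 1. Therefore

$$\frac{u_{H-1}(s)}{u_H(s)}\le\max_x\frac{u_h(x)}{u_{h+1}(x)}\le\prod_{x\text{ nonterminal}}\frac{u_h(x)}{u_{h+1}(x)}.$$

Multiply over $h=0,\dots,H-1$. The right side telescopes to at most $e^{n\Lambda}$. ∎

Given $\theta$, choose $\kappa=1/(\theta^{H/n}-1)$, so that $e^{n\Lambda/H}=\theta$. Applying Lemma B.1 and taking the infimum over $\theta$ proves Thm. 3.1(a). ∎

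**The estimate on $B$.** For $x\ge\tau$, take $\theta=x/((x+1)\lambda)$ and $a=(x+1)/\tau$. The quotient in Eq. (2) equals $(a-1)/(\theta^x-1)$. By Bernoulli's inequality,

$$a-1=(x+1)\lambda(\theta-1)\le x(\theta-1)\le\theta^x-1.$$

The quotient is therefore at most $a/\theta^x\le ea\lambda^x$.

### B.3. Proof and Intuitive Analysis of Thm. 3.2(a)

**Lemma B.3.** *In an $\alpha$-lazy game, every policy satisfies*

$$\frac{v_{H-1}}{u_H}\le\frac1\alpha\min\Big\{\frac{\sqrt n\,\Lambda}{H},\ \sqrt{\frac{\Lambda}{2H}}\Big\}.$$

*Proof.* Run the chain $X_j$ from $s$. Then $M_j=u_{H-j}(X_j)$, for $0\le j\le H$, is a martingale in $[\kappa,L]$, where $L=1+\kappa$.

For $0\le h<H$, put $p_h(x)=\Pr[X_{H-1-h}=x]$. Below, $\sum$ runs over these $h$ and all nonterminal $x$, and we omit the argument $x$. We have

$$\sum p_hv_h=Hv_{H-1}(s),\qquad\sum p_hu_{h+1}\le Hu_H(s).\tag{8}$$

Suppose $X_j=x$, where $j=H-1-h$, and write $m=M_j=u_{h+1}(x)$. With probability $\alpha$, a forced stall gives $M_{j+1}=m_+:=m+v_h(x)$. Otherwise, $M_{j+1}$ has a conditional mean $m_-\le m$ satisfying $\alpha m_++(1-\alpha)m_-=m$.

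*First bound.* On $[\kappa,L]^2$, let

$$\Psi(z,z')=zz'\ln\frac{L}{\max\{z,z'\}}\ge0.$$

In each argument, $\Psi$ is a minimum of two concave functions and is therefore concave. If $(X',M')$ is an independent copy of $(X,M)$, Jensen's inequality shows that $\Psi(M_j,M'_j)$ is a supermartingale. When $X_j=X'_j=x$, its next conditional expectation is at most

$$\begin{aligned}\alpha\Psi(m_+,m)+(1-\alpha)\Psi(m_-,m)&=\Psi(m,m)-\alpha mm_+\ln(m_+/m)\\&\le\Psi(m,m)-\alpha m\,v_h(x).\end{aligned}$$

The event $X_j=X'_j=x$ has probability $p_h(x)^2$. Summing the expected decreases gives

$$\alpha\sum p_h^2u_{h+1}v_h\le\Psi(M_0,M_0)\le u_H(s)^2\Lambda.$$

Laziness also gives $u_{h+1}\ge\alpha u_h$, so

$$\sum\frac{v_h}{u_{h+1}}\le\frac1\alpha\sum\frac{u_h-u_{h+1}}{u_h}\le\frac1\alpha\sum\ln\frac{u_h}{u_{h+1}}\le\frac{n\Lambda}\alpha.$$

By Cauchy–Schwarz and Eq. (8), $Hv_{H-1}(s)\le u_H(s)\sqrt n\,\Lambda/\alpha$.

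*Second bound.* Let $\Phi(z)=z\ln(L/z)$, which is concave and nonnegative on $[\kappa,L]$. Given $X_j=x$, the expected decrease of $\Phi(M_j)$ is at least

$$\Phi(m)-\alpha\Phi(m_+)-(1-\alpha)\Phi(m_-)=m\,\mathrm{kl}\Big(\frac{\alpha m_+}m\,\Big\|\,\alpha\Big)\ge\frac{2\alpha^2v_h(x)^2}m.$$

Here we used Pinsker's inequality for Bernoulli laws, $\mathrm{kl}(p\|q)\ge2(p-q)^2$. Summing gives $2\alpha^2\sum p_hv_h^2/u_{h+1}\le u_H(s)\Lambda$. By Cauchy–Schwarz and Eq. (8), $Hv_{H-1}(s)\le u_H(s)\sqrt{H\Lambda/2}/\alpha$. ∎

Take $\kappa=\epsilon$. Under the hypothesis of Thm. 3.2(a), Lemma B.3 gives $u_{H-1}=u_H+v_{H-1}\le\theta u_H$ with $\theta=1+1/(2\tau)$. Since $1-\lambda\theta\ge1/(2\tau)$, Lemma B.1 bounds the loss by $\epsilon$. ∎

**Intuitive Analysis.** To concentrate reward at the cutoff, a stationary policy must use its state as a clock. Two independent runs then often occupy the same state at the same time. Each such meeting gives stalling a chance to separate them, and this limits the clock's precision.

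### B.4. Proof of Thm. 3.3(a) and Prop. 3.4

Set $\kappa=1/(\theta^H-1)$. The weights (1) satisfy $1-w_h+\kappa=\kappa\theta^{\min\{h,H\}}$. Therefore

$$y+\kappa=(V^*-V^\pi)+\kappa(1-V^\pi)+\kappa\sum_h\theta^{\min\{h,H\}}v_h.$$

All terms are nonnegative. The expression for $y^++\kappa$ is the same with exponent $\min\{h+1,H\}$, so every policy satisfies Eq. (7). Lemma B.1, applied with the minimizing $\theta$ from Question 4, proves Thm. 3.3(a).

For any $N$ gain vectors in $[0,1]^A$, exponential weights with rate $\sqrt{8\ln A/N}$ has total regret at most $\sqrt{(N/2)\ln A}$ (Cesa-Bianchi & Lugosi, 2006, Thm. 2.2). Applying this at each state, the policies of Algo. 1 satisfy the hypotheses of Lemma B.1 with $\eta=2\xi+\sqrt{\ln A/(2N)}$. For $\theta=1+1/(2\tau)$, their average loss is at most $\kappa+2\tau\eta$. This proves Prop. 3.4. ∎
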